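\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,array}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Hi}{H_{\mathrm{inst}}}
\newcommand{\Hl}{H_{\mathrm{law}}}

\title{Testing the prefix assumption for AI agents:\\
a simpler proof from the joint survival of repeated runs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent's success rates on tasks of several lengths describe its hazard within a task only under a prefix assumption: making a task longer must leave the difficulty of its early steps unchanged. Zhao (2026) proved a four-part theorem on what paired and unpaired checkpoint data say about this assumption. That proof tabulates first errors, applies factorial-moment formulas for multinomial and binomial counts, and changes variables back to survival probabilities. We prove the whole theorem without these steps. Each moment to be identified is already the probability of an observed event, namely that given runs pass given checkpoints. The argument also shows that unpaired data identify nothing beyond these moments, and that every model which is prefix-invariant in law has an observationally equivalent twin which is prefix-invariant instance by instance. Direct proofs of the companion results on end-of-task data and horizon curves are included.
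\end{abstract}

\section{Introduction}\label{sec:intro}

\citet{kwa} measure an agent by how its success probability falls as tasks get longer, and \citet{ord} interprets the fall as a survival curve. That interpretation treats a short task as the beginning of a long one. \citet{zhao} calls this the prefix assumption and determines which data can test it. We take the answer, Theorem~12 there, as that paper's main theorem: its test is the stated novelty of the paper, and all four experiments use it.

The original proof is short, but it makes a round trip. It differences an instance's survival path to get cell probabilities, extracts their moments from a multinomial vector of counts, and then undoes the differencing. If one keeps the runs themselves and never forms the counts, there is nothing to extract or to undo.

\paragraph{Contributions.}
\begin{enumerate}
\item \emph{The testing theorem needs no count distribution} (Section~\ref{sec:check}). Its identification claims are read off the product rule \eqref{eq:J}, and its test follows from exchanging two sets of runs. No result of \citet{zhao} is used.
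\item \emph{The unpaired statements become sharp} (Theorem~\ref{thm:test}(1)--(2)). The moments of degree at most $n$ are exactly what $n$ runs identify. The original exhibits some models that are invariant in law and have an instance-invariant twin; we show that all of them have one.
\item \emph{The companion results have direct proofs} (Section~\ref{sec:end}, Appendix~\ref{app:cross}). We cover Zhao's Theorem~9 and Propositions~2, 3 and~10. None is needed for the main theorem.
\end{enumerate}

\paragraph{Related work.} The statements are due to \citet{zhao}, apart from the two sharpenings, and we know of no other proof of the testing theorem. The ingredients are classical. Written for distribution functions, \eqref{eq:J} is how \citet[Definition~1.1]{mai} defines a conditionally i.i.d.\ vector, and Zhao uses its equal-checkpoint case for pass$^r$ curves. \citet{vs} study grouped samples through the same mixture of product laws and relate them to multinomial mixtures; \citet{wood} treats binomial mixtures. Averaging over pairs of runs is the $U$-statistic construction of \citet{hoeffding}, and \citet{batu} count within-sample and cross-sample pairs in this way to measure squared distance. The sign-flip test goes back to \citet{fisher}; see \citet{hg} for tests based on invariance. Our contribution is only to see that, stated at the level of runs, the theorem requires no calculation.

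\section{Setup, and what several runs observe}\label{sec:setup}

Let $\cC$ be a finite set of positive integer lengths, with largest element $c_L$. Instance $i$ has one version of each length. The versions are \emph{prefix-comparable}: their shared steps match in content, answer and scoring, and versions are assigned independently of potential outcomes. We use the last property to drop the conditioning on the assigned length. Instances, together with their runs, are independent draws from a population.

For a run at length $c$, let $T\in\{1,\dots,c+1\}$ be the step of its first error, where $T=c+1$ means no error. The instance's \emph{path} is
\[
P_i(s\mid c)=\Pr(T>s\mid i,c),\qquad 0\le s\le c.
\]
A path may be any non-increasing sequence in $[0,1]$ that starts at one, and a \emph{model} is a joint law for the paths at all lengths. The prefix assumption has a strong and a weak form. For all $c<c'$ in $\cC$, the vectors $(P_i(s\mid c))_{s\le c}$ and $(P_i(s\mid c'))_{s\le c}$ are required to be
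\begin{itemize}\setlength{\itemsep}{0pt}
\item $\Hi$: equal almost surely;
\item $\Hl$: equal in distribution.
\end{itemize}

\begin{assumption}[A0: independence at one length]
Conditionally on the instance, the runs of any one version are independent and each follows that version's path.
\end{assumption}

\begin{assumption}[A0$^+$: independence at all lengths]
A0 holds, and the conditional independence holds jointly over the runs of all versions.
\end{assumption}

As in \citet{zhao}, A0 is in force throughout and A0$^+$ is needed only for paired data. Take $r$ distinct runs of one instance, at lengths $d_1,\dots,d_r$, and checkpoints $0\le s_a\le d_a$. Multiplying the conditional probabilities and averaging over the instance gives
\begin{equation}\label{eq:J}
\Pr(T_1>s_1,\dots,T_r>s_r)=\E\prod_{a=1}^rP_i(s_a\mid d_a).\tag{J}
\end{equation}
This holds under A0 when the lengths are equal and under A0$^+$ in general. The left side is the joint survival function of the runs, so knowing it is the same as knowing their joint law.

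\section{Twins, checkpoints and the paired test}\label{sec:main}

\subsection{What final outcomes leave open}\label{sec:end}

Final outcomes involve a path only through its last value $D_i(c)=P_i(c\mid c)$, the \emph{diagonal}.

\begin{theorem}[End-of-task twins; \citealp{zhao}, Theorem~9]\label{thm:diag}
The diagonal of an instance is also the diagonal of a family of paths satisfying $\Hi$ if and only if it is non-increasing on $\cC$. A sufficient condition is that $P_i(s\mid c')\le P_i(s\mid c)$ whenever $s\le c<c'$.
\end{theorem}

\begin{proof}
Paths satisfying $\Hi$ are restrictions of a single path, so their diagonal is non-increasing. Conversely, the running minimum $Q(s)=\min(\{1\}\cup\{D_i(d):d\in\cC,\ d\le s\})$ is a path, and it equals $D_i$ on $\cC$ when $D_i$ is non-increasing. The sufficient condition gives $D_i(c')\le P_i(c\mid c')\le D_i(c)$.
\end{proof}

\begin{corollary}[A fixed number of runs; \citealp{zhao}, Proposition~10]\label{cor:compat}
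Run each instance $n$ times at one randomly assigned length. The law of the final outcomes at length $c$ and the moments $\E D_i(c)^r$, $r\le n$, determine each other. Some model satisfying $\Hi$ reproduces these data if and only if there are distribution functions $F_c$ on $[0,1]$ having these moments, with $F_c\le F_{c'}$ for $c<c'$.
\end{corollary}

\begin{proof}
The first claim is \eqref{eq:J} with every $s_a\in\{0,c\}$. If such a model exists, its diagonal is non-increasing, and the distribution functions of that diagonal serve as the $F_c$. Conversely, take one uniform variable $U$ and use the quantile coupling \citep{dhaene}. The variable $F_c^{-1}(U)$ has law $F_c$ and is non-increasing in $c$, so its running minimum is the required path.
\end{proof}

\subsection{What checkpoints settle}\label{sec:check}

Fix in advance two lengths $c<c'$ and a checkpoint $1\le j\le c$, and put $p_i=P_i(j\mid c)$ and $q_i=P_i(j\mid c')$. We say that $\Hi$ holds \emph{at $j$} if $p_i=q_i$ almost surely. \emph{Unpaired} data record the first errors of $n$ runs at one length per instance. \emph{Paired} data have $n$ runs at each of $c$ and $c'$ for instances $i=1,\dots,N$; let $K_i$ and $K_i'$ count the runs with $T>j$ in the two arms. Write $\Delta_i=(K_i-K_i')/n$, with average $\bar\Delta$. For $0<\alpha<1$, the \emph{sign-flip test} rejects when $\bar\Delta$ strictly exceeds the $(1-\alpha)$-quantile of $N^{-1}\sum_i\varepsilon_i|\Delta_i|$, where the $|\Delta_i|$ are held fixed and the $\varepsilon_i$ are independent fair signs.

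\begin{theorem}[The testing theorem; \citealp{zhao}, Theorem~12]\label{thm:test}
For prefix-comparable versions the following hold.
\begin{enumerate}\setlength{\itemsep}{2pt}
\item \emph{What unpaired data identify.} At each length, the law of the data and the mixed moments of the path of total degree at most $n$ determine each other. Under $\Hl$, the first errors truncated after step $c$, and hence their counts, have the same law at lengths $c$ and $c'$. The comparison at $j$ requires only the indicators of $T>j$.
\item \emph{What unpaired data miss.} Every model satisfying $\Hl$ has a twin that satisfies $\Hi$ and gives the same law of unpaired data for all $n$. Some models satisfy $\Hl$ and violate $\Hi$. If it is known that $p_i\ge q_i$ almost surely, however, then $\Hi$ holds at $j$ if and only if $\E p_i=\E q_i$.
\item \emph{The paired test.} Assume A0$^+$ and $\Hi$ at $j$. Then the $\Delta_i$ are independent and symmetric about zero, and for every $N$ the sign-flip test rejects with probability at most $\alpha$ given $(|\Delta_i|)_i$.
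\item \emph{The paired distance.} Assume A0$^+$ and $n\ge2$. Then
\[
V_j:=\E(p_i-q_i)^2=\E\left[\frac{K_i(K_i-1)}{n(n-1)}+\frac{K_i'(K_i'-1)}{n(n-1)}-2\,\frac{K_iK_i'}{n^2}\right],
\]
and $V_j$ vanishes exactly when $\Hi$ holds at $j$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Apply \eqref{eq:J} to the $n$ runs. The left side is the joint survival function of the data. Since paths start at one, the right side ranges over exactly the mixed moments of degree at most $n$. Restricting to $s_a\le c$ gives the joint survival function of the truncated times $\min(T_a,c+1)$, and under $\Hl$ the right side is then the same at both lengths. Restricting to $s_a\in\{0,j\}$ gives the same statements for the indicators.

(2) Give each version the initial segment of the instance's longest path: $\tilde P_i(s\mid d)=P_i(s\mid c_L)$ for $s\le d$. This model satisfies $\Hi$, and by $\Hl$ it leaves \eqref{eq:J} unchanged at each single length. For a model with $\Hl$ but not $\Hi$, let $P_i(s\mid d)=B_{id}$ for $s\ge1$, with independent fair bits $B_{id}$. If $p_i\ge q_i$, then $\E p_i-\E q_i=\E|p_i-q_i|$.

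(3) Given the instance, its $2n$ indicators of $T>j$ are i.i.d. Exchanging the arms therefore preserves their law, and it negates $\Delta_i$. Instances are independent, so given $(|\Delta_i|)_i$ the vector $(\Delta_i)_i$ is distributed as $(\varepsilon_i|\Delta_i|)_i$. The test thus compares $\bar\Delta$ with its own conditional $(1-\alpha)$-quantile, which it exceeds with probability at most $\alpha$.

(4) Each fraction is the proportion of pairs of distinct runs in which both pass $j$: within the first arm, within the second, and across the arms. By \eqref{eq:J} with $r=2$, their means are $\E p_i^2$, $\E q_i^2$ and $\E p_iq_i$. Finally, $\E(p_i-q_i)^2=0$ if and only if $p_i=q_i$ almost surely.
\end{proof}

\begin{remark}[How much is used]
Part (3) needs only that the two arms' checkpoint outcomes can be exchanged without changing their joint law, and it applies equally to $-\bar\Delta$ or $|\bar\Delta|$. Part (4) needs only pairwise conditional independence. Its condition $n\ge2$ cannot be dropped. With $n=1$, the fair-bit model, which has $V_j=1/2$, gives the same paired data as the model with $P_i(s\mid d)=1/2$ for all $s\ge1$, which has $V_j=0$.
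\end{remark}

\section{Discussion and limitations}\label{sec:disc}

\paragraph{What has been removed.} Table~\ref{tab:compare} sets the two proofs side by side. The original uses a moment formula for multinomial counts, a change of variables, and a further moment calculation for binomial counts. All three are replaced by \eqref{eq:J}, which is the independence assumption written out. For example, the moment $\E[P_i(6\mid c)^2P_i(12\mid c)]$ is simply the chance that two named runs pass step 6 and a third passes step 12.

\begin{table}[ht]
\centering\small
\caption{Steps in the two proofs of the testing theorem.}\label{tab:compare}
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
Part & \citet{zhao} & Here\\
\midrule
(1) & Difference the path; form multinomial counts; apply the mixed factorial-moment formula; invert the affine map & Read \eqref{eq:J}, which also gives the converse\\
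(2) & Cross two paths over two latent types and extend them monotonically & Restrict the longest path, which works for every $\Hl$ model; fair bits give an example\\
(3) & Symmetry of two i.i.d.\ binomial counts & The same symmetry, applied to the runs\\
(4) & Factorial moments of binomial counts & Read \eqref{eq:J} for pairs\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Limitations.} (i) The original proof occupies one paragraph, so the saving is in steps and prerequisites and not in pages. It is largest in part (1). (ii) The symmetry argument in (3) and the one-sided claim in (2) are in substance Zhao's, as is the proof of Theorem~\ref{thm:diag} apart from the choice of interpolation. (iii) We say nothing about whether A0$^+$ holds in a given evaluation, and we have not re-examined the empirical results.

\section*{Use of AI tools}
This note, including its proofs, was written by an AI assistant (Claude).

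\appendix
\section{What a horizon curve says about the shape}\label{app:cross}

In Zhao's frailty model, the success curve at human time $t$ is $S(t)=\E\exp\{-Z(t/\sigma)^k\}$, with a random difficulty $Z\ge0$, a scale $\sigma>0$ and a within-task shape $k>0$. Propositions~2 and~3 of \citet{zhao} say which shapes fit a given curve. Their proofs invoke Bernstein's theorem, a composition theorem for Bernstein functions, and the Mittag-Leffler and positive stable laws \citep{pillai,hougaard}. One argument covers both propositions without these results. Necessity is the union bound for two runs. Sufficiency is the classical Poisson construction of stable laws \citep{lepage,kingman}, which we write out and for which we claim no novelty.

\begin{proposition}[Admissible shapes]
Let $h,\beta>0$, and let $S(t)$ be $1/\{1+(t/h)^\beta\}$ or $\exp\{-(t/h)^\beta\}$. The frailty model with shape $k$ can produce $S$ if and only if $k\ge\beta$, and then $0<Z<\infty$ almost surely. In particular, $S$ is a mixture of constant-hazard curves if and only if $\beta\le1$, in which case it is completely monotone.
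\end{proposition}

\begin{proof}
Put $u=(t/\sigma)^k$, $a=\beta/k$ and $b=(\sigma/h)^\beta$. We need $\E e^{-uZ}=L(u)$ for $u>0$, where $L(u)=\E\exp(-bWu^a)$, with $W$ standard exponential for the first curve and $W=1$ for the second.

If $Z$ exists, then $1-x^2\le2(1-x)$ at $x=e^{-uZ}$ gives $\{1-L(2u)\}/\{1-L(u)\}\le2$. The ratio tends to $2^a$ as $u\downarrow0$, so $a\le1$.

If $a=1$, take $Z=bW$. If $a<1$, then $I=\int_0^\infty\{1-\exp(-x^{-1/a})\}\,dx$ is positive and finite, because the integrand is at most $\min(1,x^{-1/a})$. Given $W$, place a Poisson$(bW/I)$ number of independent uniform points in each interval $(m,m+1)$, independently for $m=0,1,\dots$, and let $Z\in[0,\infty]$ be the sum of $x^{-1/a}$ over all points $x$. A Poisson$(\lambda)$ count has generating function $e^{-\lambda(1-z)}$. Multiplying over the intervals, by bounded convergence, and substituting $x=u^ay$ gives
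\[
\E[e^{-uZ}\mid W]=\prod_{m\ge0}\exp\Big\{-\frac{bW}{I}\int_m^{m+1}\big(1-e^{-ux^{-1/a}}\big)\,dx\Big\}=\exp(-bWu^a).
\]
Hence $\E e^{-uZ}=L(u)$. The limits $L(0+)=1$ and $L(\infty)=0$ give $Z<\infty$ and $Z>0$ almost surely. The last claim is the case $k=1$; differentiating under the expectation gives $(-1)^rS^{(r)}(t)\ge0$ for all $r\ge0$ and $t>0$.
\end{proof}

\end{document}
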